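\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Sharp Bounds for Algorithmic Collusion\\
\vspace{.1in}
\large $Q$-learning, Exploration, and Individual Rationality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the payoffs on which patient, independent $Q$-learners can settle in a repeated game with perfect monitoring and long finite recall. The existing Folk Theorem for $Q$-learning covers payoffs above the pure minmax and needs initial tables close to an equilibrium. For the same algorithm, we show that every feasible payoff is approximately learnt with high probability from some open set of tables. The payoffs approximately learnt with positive probability from \emph{every} table are exactly those above the pure maxmin. This threshold becomes the pure minmax when exploration decays very slowly, and the mixed minmax under softmax exploration. In the last case, we obtain the full classical Folk Theorem with convergence of the entire table.
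\end{abstract}

\section{Introduction}

Firms now leave many repeated decisions, such as pricing, to learning algorithms. In simulations, these algorithms can come to sustain high prices without being told to do so \citep{calvano}. To judge this risk, one would like to know which outcomes the algorithms can reach and which they cannot.

\citet{AMPP} gave a general answer to the first question. Take a feasible payoff that gives every player more than their pure minmax value. If independent $Q$-learners start close to the table of a suitable strict equilibrium and explore little, then with high probability they keep to that equilibrium and earn approximately that payoff. This theorem is local, it stops short of the mixed minmax of the classical Folk Theorem, and it has no converse.

We address all three points. For the algorithm of \citet{AMPP}, in which exploration is uniform and decays polynomially, the local payoff conclusion holds for \emph{every feasible payoff}, individually rational or not (Theorem~\ref{thm:local}). We then identify the payoffs on which the learners settle with positive probability from \emph{every} initial table. Under a full-dimensionality condition, and up to an arbitrarily small error, these are the feasible payoffs above a threshold that depends on how the agents explore.

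\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Exploration & Threshold & Theorems\\
\hline
uniform, decaying polynomially or faster & pure maxmin & \ref{thm:global}, \ref{thm:converse}\\
softmax, at a small fixed temperature & mixed minmax & \ref{thm:soft}, \ref{thm:softconverse}\\
uniform, with no summable power of the rate & pure minmax & \ref{thm:global}, \ref{thm:converse}\\
\hline
\end{tabular}
\end{center}

The middle row is the main technical contribution. To hold a player below the pure minmax, the punishers must randomise, and so they must be nearly indifferent. At temperature $\tau$, errors in their tables are then magnified by a factor of order $1/\tau$, which tends to destabilise learning. We construct finite-recall strategies in which magnified errors can feed back on themselves only through actions of exponentially small probability. The expected update is then a local contraction in a weighted norm.

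\subsection{Relation to the Literature}

The closest work is \citet{AMPP}. Its revised version allows exploration rates $\beta/(t+t_0)^r$ and stepsizes $\gamma/n^p$ with $p+r>1$. It also treats public monitoring and gradient-type dynamics, which we do not. Its theorems for $Q$-learning are local and concern pure equilibria. \citet{cartea} prove a Folk Theorem for smooth fictitious play in repeated potential games, and \citet{wangwu} study equilibrium selection by agents who test hypotheses. For memoryless agents, \citet{leslie} analyse $Q$-learning with smooth responses, and \citet{hofbauer} show that mixed equilibria are typically unstable under smooth best responses.

Several earlier ideas enter our arguments. \citet{meylahn} observe that exploration can imitate any policy profile for long enough to steer the tables. With constant parameters, they deduce recurrence. We use their device, also with correlated play, to obtain convergence. \citet{liu} show that in the memory-one prisoner's dilemma with a constant stepsize, long-run behaviour depends on whether the squared exploration rates are summable. \citet{abada} attribute apparent collusion to imperfect exploration. The survival of false beliefs several deviations away from the path of play is the theme of \citet{FL06}, and the maxmin appears in payoff-based learning in \citet{sarin}.

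Our equilibrium construction takes from \citet{barlo} the idea of marking phases by patterns of actions. They prove the bounded-recall Folk Theorem for both pure and mixed minmax values, without considering stability under learning. Compensating randomising punishers goes back to \citet{FM86}, and paths with nearly constant continuation values to \citet{FM91}. The stochastic approximation estimates are versions of those of \citet{tsitsiklis} and \citet{borkar}. We prove each of these ingredients in the form that we need.

\section{The Game Model}

The stage game has a finite set of players $N$, finite action sets $A_i$, and rewards $R_i:A\to\mathbb R$, where $A=\prod_iA_i$. Rewards are extended to mixed actions by expectation, and we assume that no $R_i$ is constant. We write $R=(R_i)_{i\in N}$. The set of feasible payoffs is $F=\operatorname{conv}R(A)$.

\subsection{The Repeated Game}

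The game is played in periods $t=0,1,\dots$ with perfect monitoring and discount factor $\delta\in(0,1)$. The players recall the last $\ell$ action profiles, so the state space is $S=A^\ell$. If $a$ is played at $s$, the next state $sa$ is obtained by appending $a$ and deleting the oldest profile. The initial state $s_0$ is a notional prehistory.\footnote{One may instead add states for histories shorter than $\ell$. They are used only in the first $\ell$ periods, after which the process is the one studied here.}

A policy of player $i$ is a map $\pi_i:S\to\Delta(A_i)$. The payoff of a profile $\pi$ from state $s$, and the realised average payoff, are
\[
V(s,\pi)=(1-\delta)\,\E_{s,\pi}\sum_{t\ge0}\delta^tR(a_t),
\qquad
\bar R_t=\frac1t\sum_{u<t}R(a_u).
\]
Distances between payoff vectors are measured in the maximum norm.

\section{Solution Concepts}

The pure maxmin, mixed minmax and pure minmax values of player $i$ are
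\[
v_i^-=\max_{a_i}\min_{a_{-i}}R_i(a),\qquad
v_i^0=\min_{\mu\in\prod_{j\ne i}\Delta(A_j)}\max_{a_i}R_i(a_i,\mu),\qquad
v_i^+=\min_{a_{-i}}\max_{a_i}R_i(a).
\]
For $\bullet\in\{-,0,+\}$, let $W^\bullet=\{w\in F: w_i>v_i^\bullet\text{ for all }i\}$. Then
\[
W^+\subseteq W^0\subseteq W^-\subseteq F .
\]
The theorem of \citet{AMPP} concerns $W^+$, and the classical Folk Theorem concerns $W^0$. The four sets have different closures in the game
\[
\begin{array}{|c|c|}\hline 4,2&1,1\\\hline 0,0&2,4\\\hline\end{array}
\]
where $v_i^-=1$, $v_i^0=8/5$ and $v_i^+=2$.

\subsection{Equilibrium in repeated games}

\begin{definition}
A profile $\pi$ is an \emph{$\eps$-subgame-perfect equilibrium} if at no state can a player gain more than $\eps$ by switching to another strategy, of any recall. It is \emph{subgame-perfect} if this holds with $\eps=0$. It is \emph{strict} if it is pure and every one-shot deviation, at every state, strictly lowers the deviator's payoff.
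\end{definition}

Our construction gives the following version of the pure Folk Theorem of \citet{barlo}. It has no ties at any state, and the payoff is close to the target from every state. Appendix~\ref{app} contains the proofs of all results.

\begin{theorem}\label{thm:strict}
Suppose that $W^+$ has nonempty interior, and let $\eps>0$. There is $\delta^*<1$ such that for every $\delta\in(\delta^*,1)$ and all sufficiently large $\ell$, each $w\in W^+$ admits a strict subgame-perfect equilibrium $\pi$ with $\|V(s,\pi)-w\|_\infty\le\eps$ for all $s\in S$.
\end{theorem}

\section{$Q$-learning: Dynamics and Results}

Player $i$ keeps a table $Q_i:S\times A_i\to\mathbb R$. After period $t$, only the entry $(s_t,a_{i,t})$ changes. If this is its $n$-th update, then, as in \citet{watkins},
\begin{equation}\label{eq:update}
Q_{i,t+1}(s_t,a_{i,t})=(1-\gamma_{i,n})\,Q_{i,t}(s_t,a_{i,t})+\gamma_{i,n}\Bigl(R_i(a_t)+\delta\max_{b\in A_i}Q_{i,t}(s_{t+1},b)\Bigr).
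\end{equation}
The stepsizes may differ across players. We assume only that
\[
\gamma_{i,n}\in(0,1],\qquad \sum_n\gamma_{i,n}=\infty,\qquad \sum_n\gamma_{i,n}^2<\infty .
\]

In this section, each player independently explores in period $t$ with probability $\beta_t\in(0,1)$, drawing an action uniformly. Otherwise the player takes the greedy action, which maximises $Q_{i,t}(s_t,\cdot)$, with ties broken in a fixed order. The schedule $(\beta_t)$ is nonincreasing and tends to zero. For an integer $k\ge1$, we call it \emph{$k$-fast} if $\sum_t\beta_t^{k+1}<\infty$. We call it \emph{slow} if it is not $k$-fast for any $k$. The schedules $\beta/(t+t_0)^r$ with $0<r\le1$ are $\lfloor1/r\rfloor$-fast, while $1/\log(t+3)$ is slow.

Let $\pi_t$ be the policy profile used in period $t$, exploration included.

\begin{definition}
A run \emph{settles} on $\pi$ if $\pi_t\to\pi$. It \emph{settles $\eps$-close to $w$} if it settles and $\limsup_t\|\bar R_t-w\|_\infty\le\eps$.
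\end{definition}

For the dynamics of this section, settling means that the greedy policy is eventually constant.

\subsection{Main Results: $Q$-learning}

The first result replaces $W^+$ by the whole feasible set.

\begin{theorem}\label{thm:local}
Let $k\ge1$ and $\eps>0$. There are $\delta^*<1$ and $\ell^*$ such that for all $\delta\in(\delta^*,1)$, $\ell\ge\ell^*$ and $w\in F$, there exist a pure profile $\pi$, a state $s^\circ$ and a nonempty open set $\mathcal U$ of tables with the following property.

For any stepsizes and any $\eta>0$ there is $\bar\beta>0$ such that, if $s_0=s^\circ$, $Q_0\in\mathcal U$ and $\sum_t\beta_t^{k+1}\le\bar\beta$, then with probability at least $1-\eta$:
\begin{enumerate}
\item the greedy policy equals $\pi$ in every period;
\item the run settles $\eps$-close to $w$, and the realised payoff $(1-\delta)\sum_{u\ge t}\delta^{u-t}R(a_u)$ is within $\eps$ of $w$ for every $t$.
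\end{enumerate}
\end{theorem}

The profile $\pi$ need not be an equilibrium, and it cannot be one when $w$ is far from individually rational. It deters up to $k$ deviations in quick succession. A further deviation may be profitable, but the learners are unlikely ever to try it, even if they explore infinitely often.

The second result removes the condition on the initial table.

\begin{theorem}\label{thm:global}
Let $\eps>0$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $W^-$ has nonempty interior, and let $k\ge1$. There is $\delta^*<1$ such that the following holds for every $\delta\in(\delta^*,1)$ and all sufficiently large $\ell$. For every $w\in W^-$, every $k$-fast schedule, all stepsizes and every $(Q_0,s_0)$, the run settles $\eps$-close to $w$ with positive probability.
\item If $W^+$ has nonempty interior, the same holds for every $w\in W^+$ and every schedule, fast or slow. The limit can be taken to be a strict subgame-perfect equilibrium.
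\end{enumerate}
\end{theorem}

Neither threshold can be lowered.

\begin{theorem}\label{thm:converse}
Fix any $\delta$, $\ell$ and stepsizes. The following hold almost surely on the event that the run settles.
\begin{enumerate}[label=(\alph*)]
\item If all initial entries of player $i$ are at least $v_i^-/(1-\delta)$, then $\liminf_t\bar R_{i,t}\ge v_i^-$.
\item If the schedule is slow, then for any $Q_0$ the limit is a pure subgame-perfect equilibrium, and $\liminf_t\bar R_{i,t}\ge v_i^+$ for all $i$.
\end{enumerate}
\end{theorem}

\section{Softmax $Q$-learning: Dynamics and Results}

We now keep the update \eqref{eq:update} and use the other standard rule for choosing actions. Given a temperature $\tau>0$, the players randomise independently according to $\pi_t=\sigma(Q_t)$, where
\[
\sigma_i(Q)(b\mid s)=\frac{\exp(Q_i(s,b)/\tau)}{\sum_{b'\in A_i}\exp(Q_i(s,b')/\tau)} .
\]
Every entry is now updated infinitely often, so no outcome can rest on an untested estimate.

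\subsection{Main Results: Softmax $Q$-learning}

\begin{theorem}\label{thm:soft}
Suppose that $W^0$ has nonempty interior, and let $\eps>0$. There is $\delta^*<1$ such that each $\delta\in(\delta^*,1)$ admits $\tau^*\in(0,1)$ and $c>0$ with the following property. For all $\tau<\tau^*$, $\ell\ge c\log(1/\tau)$ and $w\in W^0$, there is a table $Q^*$ such that:
\begin{enumerate}
\item The profile $\pi^*=\sigma(Q^*)$ is a $(\tau\log|A|)$-subgame-perfect equilibrium, and $\|V(s,\pi^*)-w\|_\infty\le\eps$ for all $s$. Almost every run with $Q_t\to Q^*$ settles $\eps$-close to $w$.
\item There are a neighbourhood $\mathcal U$ of $Q^*$ and a constant $c'$ such that, for all $Q_0\in\mathcal U$, all $s_0$ and all stepsizes,
\[
\Prob(Q_t\to Q^*)\ge1-c'\max_i\sum_n\gamma_{i,n}^2 .
\]
\item For every $(Q_0,s_0)$ and all stepsizes, $\Prob(Q_t\to Q^*)>0$.
\end{enumerate}
\end{theorem}

With stepsizes $\gamma/n^p$, where $1/2<p\le1$, the probability in the second part tends to one as $\gamma\to0$. The threshold is again sharp.

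\begin{theorem}\label{thm:softconverse}
Fix any $\delta$, $\ell$, $\tau$, stepsizes and $(Q_0,s_0)$. Almost surely on the event that the run settles, $\liminf_t\bar R_{i,t}\ge v_i^0-\tau\log|A_i|$ for all $i$.
\end{theorem}

\section{Remarks}

\textbf{On mixed punishments.} \citet{AMPP} restrict attention to the pure minmax on the ground that $Q$-learners generically do not learn mixed punishments. Theorem~\ref{thm:converse}(b) confirms their threshold for settled runs under slow uniform exploration. Theorem~\ref{thm:soft} shows that the obstacle lies in greedy choice, since the same update does learn mixed punishments under softmax choice.

\textbf{On convergence as evidence of equilibrium.} By Theorem~\ref{thm:local}, a learner in the prisoner's dilemma can settle near the sucker's payoff while experimenting forever. Even permanent stability of the greedy policy therefore does not show that it is close to an equilibrium.

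\textbf{On positive probability.} In Theorems~\ref{thm:global} and~\ref{thm:soft}, one process reaches every target with positive probability. Hence, for small $\eps$, no single target is reached with probability one. We give no useful lower bound on these probabilities.

\section{Directions for future work}

\subsection{Runs that do not settle}

Our converses concern runs whose policies converge. A greedy policy that switches forever could imitate a mixed or correlated punishment. We do not know which average payoffs such runs can produce under slow exploration.

\subsection{Recall and temperature}

The recall in Theorem~\ref{thm:soft} grows like $\log(1/\tau)$, because the punishers must be compensated with an error much smaller than $\tau$. We do not know whether this growth is necessary.

\section{Conclusion}

With polynomially decaying uniform exploration, feasibility is the only bound on the payoffs that $Q$-learners can sustain, and everything above the pure maxmin can arise from any initial table. Slow uniform exploration restores the pure minmax. Softmax exploration yields the payoff set of the classical Folk Theorem. Any prediction about the range of algorithmic collusion must therefore specify how the algorithms explore.

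\appendix
\section{Proofs}\label{app}

Throughout, $M=\max_a\|R(a)\|_2$, and $e=(i,s,b)$ denotes the entry $(s,b)$ of player $i$.

\subsection{Estimates for the update rule}

For a profile $\pi$, define
\[
(H^\pi Q)_i(s,b)=\E\Bigl[R_i(a)+\delta\max Q_i(sa,\cdot)\Bigr],\qquad a=(b,a_{-i}),\quad a_{-i}\sim\pi_{-i}(s).
\]
For a possibly correlated rule $\nu:S\to\Delta(A)$ of full support, define $H^\nu$ in the same way, drawing $a$ from $\nu(s)$ conditioned on $a_i=b$. These maps are $\delta$-contractions in $\|\cdot\|_\infty$. We write $Q^\pi$ and $Q^\nu$ for their fixed points. For every table $Q$,
\begin{equation}\label{eq:residual}
\|Q^\nu-Q\|_\infty\le\|H^\nu Q-Q\|_\infty/(1-\delta),
\end{equation}
and likewise for $\pi$. By dynamic programming, $(1-\delta)\max Q^\pi_i(s,\cdot)$ is the best payoff of player $i$ against $\pi_{-i}$ from $s$.

Let the profiles $a_t$ be drawn by any history-dependent rule, and let the tables follow \eqref{eq:update}. Let $\cF_t$ be the history before period $t$, and put
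\[
Y_{i,t}=R_i(a_t)+\delta\max Q_{i,t}(s_{t+1},\cdot),\qquad \bar Y_{i,t}=\E[Y_{i,t}\mid\cF_t,a_{i,t}].
\]
By induction, all entries and all $Y_{i,t}$ are bounded in absolute value by $\Lambda=\max\{\|Q_0\|_\infty,M/(1-\delta)\}$. Put $C_1=4|N|\Lambda(1+\Lambda)$. We will use the following consequence of this bound.
\begin{itemize}
\item[($*$)] Suppose that, given $(\cF_t,a_{i,t})$, the opponents of $i$ play a particular $a_{-i}$ with probability at least $1-|N|\beta$. Then $\bar Y_{i,t}$ is within $C_1\beta$ of the value that $Y_{i,t}$ takes at $a_{-i}$, and the conditional variance of $Y_{i,t}$ is at most $C_1\beta$.
\end{itemize}

Let $\alpha_t(e)$ be the stepsize applied to $e=(i,s,b)$ in period $t$, which is zero if $e$ is not updated. It is determined by $(\cF_t,a_{i,t})$. Hence
\[
\Xi_t(e)=\sum_{u<t}\alpha_u(e)(Y_{i,u}-\bar Y_{i,u})
\]
is a martingale. It is bounded in $L^2$, so $\xi_t:=\sup_{u\ge t}\|\Xi_u-\Xi_t\|_\infty\to0$ almost surely. Let $n_t(e)$ count the updates of $e$ before period $t$. If $\Sigma$ bounds the conditional variances of all $Y_{i,u}$ with $u\ge t$, then Doob's inequality gives, for $c>0$,
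\begin{equation}\label{eq:doob}
\Prob(\xi_t>c\mid\cF_t)\le\frac{\Sigma}{c^2}\sum_{e=(i,s,b)}\ \sum_{n>n_t(e)}\gamma_{i,n}^2 .
\end{equation}
One can always take $\Sigma=\Lambda^2$.

Fix a table $Q^*$, a norm $\|Q\|=\max_e|Q(e)|/\omega_e$ with weights $\omega_e\ge1$, a number $\theta\in(0,1)$ and errors $\phi_t\ge0$. We call period $t$ \emph{contracting} if each entry $e=(i,s,b)$ updated in that period satisfies
\[
|\bar Y_{i,t}-Q^*(e)|\le\omega_e\bigl(\theta\|Q_t-Q^*\|+\phi_t\bigr).
\]
The next lemma concerns a single run, so $Q^*$ may depend on the run.

\begin{lemma}\label{lem:sa}
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\|Q_{t_0}-Q^*\|\le r/2$, that $2\xi_{t_0}+\sup_{t\ge t_0}\phi_t\le(1-\theta)r/2$, and that every $t\ge t_0$ with $\|Q_t-Q^*\|\le r$ is contracting. Then $\|Q_t-Q^*\|\le r$ for all $t\ge t_0$.
\item Suppose that $\xi_t\to0$, that all large $t$ are contracting, and that each entry $e$ is either updated infinitely often or eventually equal to $Q^*(e)$. Then $\limsup_t\|Q_t-Q^*\|\le\limsup_t\phi_t/(1-\theta)$.
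\end{enumerate}
\end{lemma}

\begin{proof}
For $t\ge t_0$ let $X_t=Q_t-Q^*-(\Xi_t-\Xi_{t_0})$, so that $\|Q_t-Q^*\|\le\|X_t\|+\xi_{t_0}$. We have $X_{t+1}(e)=X_t(e)+\alpha_t(e)(\bar Y_{i,t}-Q_t(e))$. In a contracting period this gives
\begin{equation}\label{eq:X}
\frac{|X_{t+1}(e)|}{\omega_e}\le(1-\alpha_t(e))\frac{|X_t(e)|}{\omega_e}+\alpha_t(e)\bigl(\theta\|Q_t-Q^*\|+\phi_t+\xi_{t_0}\bigr).
\end{equation}
Under the assumptions of (a), induction yields $\|X_t\|\le r/2$, and so $\|Q_t-Q^*\|\le r$.

For (b), let $x=\limsup_t\|Q_t-Q^*\|$, which is finite, and $\phi=\limsup_t\phi_t$. If $e$ is updated infinitely often, then $\sum_t\alpha_t(e)=\infty$, and \eqref{eq:X} gives $\limsup_t|X_t(e)|/\omega_e\le\theta x+\phi+\xi_{t_0}$. The other entries do not contribute to $x$. Thus $x\le\theta x+\phi+2\xi_{t_0}$, and we let $t_0\to\infty$.
\end{proof}

\begin{lemma}\label{lem:steer}
Let $\nu:S\to\Delta(A)$ have full support, and let $s\in S$, $c>0$ and $n\in\mathbb N$. From every $(Q_0,s_0)$ there is a finite sequence of profiles after which the state is $s$, the table is within $c$ of $Q^\nu$, and every entry has been updated at least $n$ times.
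\end{lemma}

\begin{proof}
Draw $a_t$ from $\nu(s_t)$. Almost surely every pair of a state and a profile occurs infinitely often. Every period is contracting for $Q^*=Q^\nu$, unit weights, $\theta=\delta$ and $\phi_t=0$. So $Q_t\to Q^\nu$ almost surely by Lemma~\ref{lem:sa}(b). Stop one such run at a late visit to $s$.
\end{proof}

Under both exploration rules, every finite sequence of profiles has positive probability, and it determines the resulting table. The learners therefore reach the situation in Lemma~\ref{lem:steer} with positive probability.

\begin{lemma}\label{lem:average}
Almost surely, if the run settles on $\pi$, then $\bar R_t-\frac1t\sum_{u<t}V(s_u,\pi)\to0$.
\end{lemma}

\begin{proof}
By the strong law for bounded martingale differences, almost surely
\[
\frac1t\sum_{u<t}\mathbf 1\{s_u=s\}\bigl(\mathbf 1\{a_u=a\}-\pi_u(a\mid s)\bigr)\to0\quad\text{for all }s,a.
\]
Fix such a run with $\pi_t\to\pi$. The function
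\[
f(s,a)=R(a)-V(s,\pi)+\tfrac{\delta}{1-\delta}\bigl(V(sa,\pi)-V(s,\pi)\bigr)
\]
has mean zero under $a\sim\pi(s)$ for each $s$. Hence the averages of $f(s_u,a_u)$ tend to zero. The last term of $f$ telescopes, which proves the claim.
\end{proof}

\subsection{A finite-recall scheme and the proof of Theorem~\ref{thm:strict}}

One construction serves all three thresholds. A \emph{scheme} consists of a profile $\bar\pi$, unnormalised values $U:S\to\mathbb R^N$, sets $I(s)\subseteq N$ of \emph{mixing} players, and \emph{conjectures} $\chi_i(s,b)$. The action $\bar\pi_i(s)$ has full support if $i\in I(s)$ and is pure otherwise. The conjecture $\chi_i(s,b)$ is the play that $i$ expects from the opponents when choosing $b$ at $s$. It is \emph{correct} if it equals $\bar\pi_{-i}(s)$. We write
\[
G_i(s;a)=R_i(a)+\delta U_i(sa),\qquad
\lambda_i(s,b)=\log\frac{\bar\pi_i(b\mid s)}{\max\bar\pi_i(\cdot\mid s)}\quad(i\in I(s)),
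\]
and extend $G_i$ to mixed actions by expectation.

\begin{proposition}\label{prop:scheme}
Let $\bullet\in\{-,0,+\}$ and let $w$ be an interior point of $W^\bullet$. There are $\kappa\in(0,1]$, $Z$, $D\in\mathbb N$, $\delta_0<1$ and $\tau_0>0$ with the following property. For all $\delta\in(\delta_0,1)$, $\tau\in(0,\tau_0)$ and $\rho\in(0,\kappa/2]$, and all $\ell\ge\ell_0(\delta,\rho)$, there is a scheme such that at every state $s$:
\begin{enumerate}[label=(S\arabic*)]
\item $\|U(s)-w/(1-\delta)\|_\infty\le Z$.
\item If $i\notin I(s)$, then $|G_i(s;\bar\pi(s))-U_i(s)|\le\rho$, and $G_i(s;b,\chi_i(s,b))\le U_i(s)-\kappa+\rho$ for all $b\ne\bar\pi_i(s)$.
\item If $i\in I(s)$, then $|G_i(s;a)-U_i(s)-\tau\lambda_i(s,a_i)|\le\rho$ for every $a$ in the support of $\bar\pi(s)$.
\item Any play from $s$ that stays in the support of $\bar\pi$ has at most $D$ periods with a mixing player.
\end{enumerate}
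If $\bullet\ne0$, nobody mixes and all conjectures are pure. If $\bullet\ne-$, all conjectures are correct. If $\bullet=-$, at most one player has incorrect conjectures at each state, and only for actions that are not prescribed. For fixed $\delta$, we have $\ell_0=O(\log(1/\rho))$.
\end{proposition}

Condition (S3) holds for every realised profile, and not only in expectation. A mixing player is thus almost unaffected by how the others mix. This will be the source of stability.

\begin{proof}
Subtracting $w$ from $R$ shifts all values by $w/(1-\delta)$, so we may take $w=0$. At least two players have two or more actions, since otherwise $W^-$ is empty. Call them $1$ and $2$, and fix $x,y\in A$ with $x_1\ne y_1$ and $x_2\ne y_2$.

The idea is that player 1 keeps time. After most deviations, player 1 is punished until they play a fixed signal, which makes the earlier history irrelevant. A path that is bad for everyone follows. It also settles what each player is owed for the punishment.

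\medskip\noindent\textbf{Part One: Constants.}
For some $\kappa\in(0,1]$, each player $j$ faces a \emph{threat} $m^j:A_j\to\prod_{i\ne j}\Delta(A_i)$ with
\[
R_j(b,m^j(b))\le-4\kappa\quad\text{for all }b\in A_j .
\]
If $\bullet=+$, take $m^j$ constant and pure. If $\bullet=0$, take it constant and of full support, by perturbing a minmax profile. If $\bullet=-$, let $m^j(b)$ be a pure minimiser of $R_j(b,\cdot)$.

Let $F$ contain the Euclidean ball of radius $\varrho>0$ about $0$, and put $M'=M+2$. Choose an integer $K_0\ge2$, define $C$, and choose an integer $K$, so that
\[
(K_0-1)\min\{\varrho,2\kappa\}\ge M'+1,\qquad C=(K_0M)^2+K_0M+3,\qquad 2\kappa K\ge(K_0+2)M'+2C .
\]
In particular $K>K_0$. Set
\begin{gather*}
E=(K+2)M',\qquad B=2E+2C+M',\qquad B'=\lceil B+E+2C+M'\rceil,\\
T=K_0B',\qquad Z=3TM',\qquad D=T+K+1 .
\end{gather*}
Choose $\tau_0$ so that $\tau_0|\log p|\le1$ for every positive probability $p$ that a threat assigns to a player's action. Take $\delta_0$ so close to one that $(\delta_0^{-1}-1)(Z+M')\le\kappa$ and that Part Two applies. Given $\delta$ and $\rho$, let $L$ be the least positive integer with
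\begin{equation}\label{eq:L}
\delta^L\bigl(M/(1-\delta)+Z+C\bigr)\le\rho .
\end{equation}

\medskip\noindent\textbf{Part Two: Paths.}
We claim that for $\delta$ close to one, each $z$ with $\|z\|_\infty\le Z$ admits a sequence $(a^t)_{t\ge0}$ such that $a^t=y$ whenever $K_0$ divides $t$, and the recursion
\[
z^0=z,\qquad \delta z^{t+1}=z^t-R(a^t)
\]
satisfies $\|z^t-z\|_2\le C$ for all $t$.

Put $P=K_0M$ and $P'=P^2+2$. We build the sequence in blocks of length $K_0$. Suppose that $d=z^t-z$ has $\|d\|_2\le P'$ at the start of a block. Choose $a$ with $\langle R(a),d\rangle\ge\varrho\|d\|_2$, and play $y$ once and then $a$ for $K_0-1$ periods. The total reward $g$ of the block has $\|g\|_2\le P$ and $\langle g,d\rangle\ge\|d\|_2$. By convexity in $\|d\|_2$,
\[
\|d-g\|_2^2\le\|d\|_2^2-2\|d\|_2+P^2\le\max\{P^2,\ P'^2-2P'+P^2\}<P'^2 .
\]
So for $\delta=1$, the distance from $z$ is at most $P'+P=C-1$ during the block, and is below $P'$ by a fixed margin at its end. The recursion over one block is continuous in $\delta$, uniformly in bounded $z$ and $d$. The claim follows by induction on the blocks.

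\medskip\noindent\textbf{Part Three: Accounts.}
We use two kinds of \emph{accounting period}.
\begin{itemize}
\item In a \emph{$(j,b)$-period}, the prescribed profile is $(b,m^j(b))$. Player $j$ has conjectures $m^j$, and all other conjectures are correct. The mixing players are $N\setminus\{j\}$ if $\bullet=0$, and there are none otherwise.
\item In a \emph{$y$-period}, the profile $y$ is prescribed, conjectures are correct, and nobody mixes.
\end{itemize}
If $a$ is played in such a period, an account $z\in\mathbb R^N$ is updated to $z'$, where, omitting the state,
\begin{equation}\label{eq:account}
\delta z_i'=\begin{cases}
z_i-R_i(a)+\tau\lambda_i(a_i)&\text{if $i$ mixes},\\
z_i-R_i(a_i,\chi_i(a_i))-\kappa\mathbf 1\{a_i\text{ is not prescribed}\}&\text{otherwise.}
\end{cases}
\end{equation}
If $\|z\|_\infty\le Z$, the choice of $\delta_0$ gives $\|z'-z\|_\infty\le M'$. In a $(j,b)$-period it also gives $z_j'-z_j\ge2\kappa$.

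The \emph{waiting sequence} consists of $K$ periods of type $(1,x_1)$, one of type $(1,y_1)$, and one $y$-period, numbered $0,\dots,K+1$. For a word $\mathbf a$ of $r\le K+2$ profiles, let $\zeta(\mathbf a)$ be the account obtained from $(-B,\dots,-B)$ when $\mathbf a$ is played in the first $r$ of these periods. Then
\begin{equation}\label{eq:zeta}
|\zeta_i(\mathbf a)+B|\le rM'\le E\ \text{ for all }i,\qquad
\zeta_1(\mathbf a)\ge-B+2\kappa K-M'\ \text{ if }r=K+2 .
\end{equation}

The \emph{punishment sequence} for $j\ne1$ has periods $0,\dots,T-1$. The multiples of $K_0$ are $y$-periods, and the rest are $(j,y_j)$-periods. Its account starts at $z_j=-B'$ and $z_i=TM'$ for $i\ne j$. Whatever is played, the account stays in $[-2TM',2TM']^N$, and the coordinates $i\ne j$ stay nonnegative. Coordinate $j$ gains at least $2\kappa(K_0-1)-M'\ge1$ in each block of $K_0$ periods. The final account is therefore nonnegative.

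\medskip\noindent\textbf{Part Four: The strategies.}
A period is a \emph{checkpoint} if the preceding $K+1$ actions of player 1 were $x_1,\dots,x_1,y_1$. Its \emph{stage} is then $K+1$. The stage of any other period is the number of consecutive $x_1$'s that player 1 has just played, capped at $K$. There are four modes.
\begin{itemize}
\item A \emph{path} with target $z$, labelled \emph{high} or \emph{low}, prescribes the first $L$ profiles of the sequence in Part Two.
\item \emph{Closing} prescribes $x$ for $K$ periods, then $y$, then $x$. Its last period is a checkpoint.
\item \emph{Waiting}, at stage $r$, follows period $r$ of the waiting sequence. Its account is $\zeta$ of the last $r$ profiles.
\item \emph{Punishing $j$}, for $j\ne1$, follows the punishment sequence for $j$ and its account.
\end{itemize}
In paths and in closing, nobody mixes and conjectures are correct.

After any checkpoint, if $x$ was played, a high path with target $0$ starts. Otherwise a low path starts, whose target is $\zeta$ of the last $K+2$ profiles. After any other period, the rules are these.
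\begin{itemize}
\item If a player $j\ne1$ is the only one to deviate from a low path, punishing $j$ starts. Any other deviation from a path or from closing leads to waiting. A path completed without deviation leads to closing.
\item Waiting continues, whatever is played.
\item Punishing leads to waiting if player 1 does not play $y_1$ in a $y$-period. Otherwise it continues, and after $T$ periods it leads to a high path whose target is the final account.
\end{itemize}
Play starts on a high path with target $0$, after a prehistory of $y$'s.

Paths and punishments require $y_1$ in their first period and in every $K_0$-th period after it, and the stage just after a checkpoint is at most one. By induction, the stage in these two modes is at most $K_0-1$. They therefore contain no checkpoint, and a move from them to waiting arrives at a stage of at most $K_0$.

We next check that recall is finite. Let $L_1=2L+T+K+2$ and $\ell_0=L_1+K+1$. If one of the last $L_1$ periods was a checkpoint, the last $\ell_0$ profiles reveal this. They also determine the path that started after it and everything since. Suppose that none was. The longest route that avoids both waiting and checkpoints is a low path, a punishment, a high path and $K+1$ periods of closing, which is shorter than $L_1$. So the mode was waiting in one of the last $L_1$ periods, and it still is. Its stage and account depend only on the last $K+1$ profiles.

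In both cases, the last $\ell_0$ profiles determine the mode and all its data. For $\ell\ge\ell_0$, assign to $s\in A^\ell$ the data reached after the history $s$. The data of $sa$ then follow from those of $s$ by the rules above. By \eqref{eq:L}, $\ell_0=O(\log(1/\rho))$.

\medskip\noindent\textbf{Part Five: Values.}
In waiting and punishing, let $U(s)$ be the current account. In paths and closing, let $U(s)$ be the discounted sum of rewards when everyone conforms forever. Let $U^c$ be this sum at the start of closing. At position $t$ of a path with target $z$,
\[
U(s)=z^t+\delta^{L-t}(U^c-z^L).
\]
By \eqref{eq:L}, the value at the start of a path is within $\rho$ of its target. Hence all values in closing are at most $(K+2)M+\rho\le E$ in absolute value. The display also shows that $U(s)$ is within $2C$ of a convex combination of $z$ and $U^c$. Since $2C\le TM'$, this proves (S1). High targets are nonnegative, and low targets are at most $-B+E\le-E$. Therefore
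\begin{equation}\label{eq:lower}
U_i(s)\ge-E-2C\ \text{ in high paths and closing},\qquad U_i(s)\ge z_i-2C\ \text{ in low paths}.
\end{equation}

Play in the support of $\bar\pi$ finishes the current waiting or punishing mode, if any, and then stays in paths and closing. This proves (S4).

\medskip\noindent\textbf{Part Six: Incentives.}
Consider an accounting period and a profile after which the next value is within $\rho$ of the updated account. This covers all profiles in the support of $\bar\pi(s)$. It also covers every deviation $(b,\chi_i(s,b))$, except those of player 1 in waiting before the checkpoint and in $y$-periods of a punishment. Here we use that a unilateral deviation from $y$ at a checkpoint cannot produce $x$. For all covered profiles, (S2) and (S3) follow directly from \eqref{eq:account}. In paths and closing, the first half of (S2) holds by the definition of $U$.

Suppose that player 1 deviates in waiting at a stage $r\le K$. The next stage is at most $r$. At stages up to $K$, the account of player 1 depends only on the stage and increases with it. So the deviation yields at most $-4\kappa+\delta U_1(s)\le U_1(s)-3\kappa$.

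For each remaining deviation, say by $i$, it suffices to show that the next account or target $z'$ has $z_i'\le U_i(s)-M'$. Indeed, the deviation then yields at most $M+\delta z_i'+\rho\le M+z'_i+\kappa+\rho\le U_i(s)-\kappa+\rho$. We use \eqref{eq:zeta} and \eqref{eq:lower} in three cases.
\begin{itemize}
\item Any player deviates from a high path or from closing, or player 1 deviates in a $y$-period of a punishment. Then $U_i(s)\ge-E-2C$ and $z_i'\le-B+E=-E-2C-M'$.
\item A player $j\ne1$ deviates from a low path. Then $U_j(s)\ge-B-E-2C$ and $z_j'=-B'\le-B-E-2C-M'$.
\item Player 1 deviates from a low path. Then $U_1(s)\ge-B+2\kappa K-M'-2C\ge-B+(K_0+1)M'$, while $z_1'\le-B+K_0M'$.\qedhere
\end{itemize}
\end{proof}

To a scheme we attach the table
\begin{equation}\label{eq:Qbar}
\bar Q_i(s,b)=\begin{cases}
U_i(s)+\tau\lambda_i(s,b)&\text{if }i\in I(s),\\
U_i(s)&\text{if }i\notin I(s)\text{ and }b=\bar\pi_i(s),\\
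G_i(s;b,\chi_i(s,b))&\text{otherwise.}
\end{cases}
\end{equation}
By (S2), $\max\bar Q_i(s,\cdot)=U_i(s)$.

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Since $W^+$ is bounded and convex with nonempty interior, it has a finite $\eps/2$-net of interior points. It suffices to treat each such point $w$ with accuracy $\eps/2$. Apply Proposition~\ref{prop:scheme} with $\bullet=+$ and $\rho=(1-\delta)\kappa/8$. Then $\|H^{\bar\pi}\bar Q-\bar Q\|_\infty\le\rho$, so $\|Q^{\bar\pi}-\bar Q\|_\infty\le\kappa/8$ by \eqref{eq:residual}. In $\bar Q$, the prescribed action leads by at least $7\kappa/8$. It is therefore the unique maximiser in every row of $Q^{\bar\pi}$, and $\bar\pi$ is a strict subgame-perfect equilibrium. By (S1), $\|V(s,\bar\pi)-w\|_\infty\le(1-\delta)(Z+1)$, which is at most $\eps/2$ for $\delta$ close to one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

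Consider periodic sequences $(c_t)_{t\in\mathbb Z}$ in which every action profile occurs. Their mean rewards are dense in $F$, so finitely many of them form an $\eps/2$-net. It suffices to treat one such sequence, with least period $p$ and mean $\bar w$, and those $w$ within $\eps/2$ of $\bar w$.

\medskip\noindent\textbf{Part One: The policy.}
Let $\underline a^i$ minimise $R_i$ over $A$. No $R_i$ is constant, so $g=\min_i(\bar w_i-R_i(\underline a^i))>0$. Choose multiples $0=T_0<T_1<\dots<T_k$ of $p$ with
\[
gT_{d+1}\ge2M(T_d+1)+2 .
\]
Put $J=k(T_k+1)$, and take $\ell\ge\ell^*\ge\max\{p(2J+1),\,(J+1)^2,\,8MJ/\eps\}$. Let $s^\circ=(c_{-\ell},\dots,c_{-1})$.

Play starts from $s^\circ$ at \emph{depth} zero. At depth zero, $c_t$ is prescribed in period $t$. A \emph{deviation} is a period in which the prescribed profile is not played. A deviation at depth $d<k$ starts $T_{d+1}$ periods at depth $d+1$. In these, $\underline a^i$ is prescribed, where $i$ is the deviator of lowest index. If they pass without a deviation, the depth returns to zero. The \emph{configuration} consists of $t\bmod p$, the depth, the punished player and the remaining punishment time.

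A history is \emph{admissible} if any $2\ell$ consecutive periods contain at most $k$ deviations. At depth $k$ there have been $k$ deviations in the last $J$ periods, so a further one is inadmissible. The rule is thus defined on all admissible histories. A state is admissible if some admissible history ends in it.

We claim that an admissible state determines the configuration. Call period $t$ \emph{disturbed} if $a_t\ne c_t$. Such a period is a deviation or lies at most $T_k$ periods after one. So at most $J$ of any $\ell$ consecutive periods are disturbed. Distinct shifts of $(c_t)$ differ in at least $\lfloor\ell/p\rfloor>2J$ of any $\ell$ consecutive places. Hence the state determines $t\bmod p$.

Since $\ell\ge(J+1)^2$, the state also contains $J$ consecutive undisturbed periods. An excursion from depth zero starts with a disturbed period and lasts at most $J$ periods. The depth after the undisturbed stretch is therefore zero, and replaying the rule from there gives the current configuration. This proves the claim, and defines a pure profile $\pi$ on admissible states. Extend $\pi$ arbitrarily to the other states.

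\medskip\noindent\textbf{Part Two: Values.}
For admissible $s$, let $U(s)$ be the discounted sum of rewards when everyone conforms. The configurations form a finite set that does not depend on $\delta$ or $\ell$, and $(1-\delta)U(s)\to\bar w$ as $\delta\to1$.

Measure values relative to the value at depth zero in the same period, and let $\delta\to1$. At depth $d<k$, the relative value of conforming has a limit of at least $-2MT_d$. A unilateral deviation followed by conformity gives the deviator a relative value whose limit is at most $2M-gT_{d+1}\le-2MT_d-2$. So, for $\delta$ close to one,
\begin{equation}\label{eq:gap}
R_i(a)+\delta U_i(sa)\le U_i(s)-1
\end{equation}
whenever $a$ is a unilateral deviation by $i$ that admissibly extends a history ending in $s$.

On an admissible infinite play, every limit point of $\bar R_t$ is within $2MJ/\ell\le\eps/4$ of $\bar w$. The normalised discounted payoff from any date differs from that of $(c_t)$ by at most $2MJ(1-\delta)/(1-\delta^{\ell^*})$, which tends to $2MJ/\ell^*\le\eps/4$ as $\delta\to1$. For $\delta$ close to one, every admissible play therefore satisfies the payoff bounds of the theorem.

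\medskip\noindent\textbf{Part Three: Learning.}
Call an entry \emph{live} if it is updated along some admissible history. Prescribed actions at admissible states are live. If $(i,s,b)$ is live, then $a=(b,\pi_{-i}(s))$ admissibly extends a history ending in $s$, so $sa$ is admissible. We say that a table $Q^*$ \emph{fits} if, at every admissible $s$,
\[
Q_i^*(s,b)=R_i(a)+\delta U_i(sa)\ \text{ for live entries},\qquad Q_i^*(s,b)\le U_i(s)-1\ \text{ for the others}.
\]
By \eqref{eq:gap}, at such states $\max Q_i^*(s,\cdot)=U_i(s)$, and $\pi_i(s)$ leads by at least one.

In the \emph{guided process}, the players start at $s^\circ$, follow $\pi$ and explore at rates $\beta_t$. Exploration is suppressed in any period in which a deviation would be inadmissible. The tables follow \eqref{eq:update}, and only live entries are updated. By ($*$), for any fitting $Q^*$, every period of the guided process is contracting with unit weights, $\theta=\delta$ and $\phi_t=C_1\beta_t$. The conditional variances are at most $C_1\beta_t$.

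\begin{lemma}\label{lem:trap}
Fix $\delta$ and $\ell$ as above, the stepsizes, a bound on $\Lambda$, and $\eta>0$. There is $\bar\beta>0$ with the following property. Suppose that the learners have $s_{t_0}=s^\circ$, that $Q_{t_0}$ is within $1/6$ of a fitting table $Q^*$, and that $\sum_{t\ge t_0}\beta_t^{k+1}\le\bar\beta$. Then, with conditional probability at least $1-\eta$, the play counted from $t_0$ is admissible and the greedy policy never changes after $t_0$.
\end{lemma}

\begin{proof}
Run the guided process from time $t_0$, with the same exploration draws as the learners. The probability that some $2\ell$ consecutive periods contain $k+1$ periods in which a player is drawn to explore is at most
\[
\binom{2\ell}{k+1}|N|^{k+1}\sum_{t\ge t_0}\beta_t^{k+1}.
\]
Outside this event, no exploration is suppressed.

Next, $\beta_{t_0}\le\bar\beta^{1/(k+1)}$. Apply Lemma~\ref{lem:sa}(a) with $r=1/3$, and \eqref{eq:doob} with $\Sigma=C_1\beta_{t_0}$. With probability tending to one as $\bar\beta\to0$, uniformly in $t_0$ and $Q^*$, the guided tables stay within $1/3$ of $Q^*$. Their greedy policy is then $\pi$ at admissible states, and the other rows are never updated. When both good events occur, induction on $t$ shows that the learners' process coincides with the guided one.
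\end{proof}

To finish the proof of Theorem~\ref{thm:local}, choose a fitting $Q^*$ in which $\pi$ leads by at least one at the inadmissible states as well. Let $\mathcal U=\{Q:\|Q-Q^*\|_\infty<1/6\}$, and apply Lemma~\ref{lem:trap} with $t_0=0$ together with Part Two.\qed

\subsection{Proof of Theorem~\ref{thm:global}}

\noindent\textbf{Proof of (a).}
We exhibit a finite sequence of profiles that first makes every entry pessimistic and then corrects only the live entries.

Finitely many periodic sequences as in Section~\ref{app:local} have means that lie in the interior of $W^-$ and form an $\eps/2$-net of $W^-$. Fix one, with mean $\bar w$, and keep the notation $\pi$, $U$, $s^\circ$ of that section. Choose an interior point $w'$ of $W^-$ with $w_i'<\bar w_i$ for all $i$.

\medskip\noindent\textbf{Part One: Lowering the table.}
Apply Proposition~\ref{prop:scheme} to $w'$, with $\bullet=-$ and $\rho=(1-\delta)\kappa/8$. This gives a pure profile $\bar\pi$, conjectures $\chi$ and a table $\bar Q$. At each state $s$, pick a player $j$ such that all other players have correct conjectures. For small $\psi>0$, let $\nu(s)$ be proportional to the following weights:
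\[
\begin{array}{ll}
1&\text{on }\bar\pi(s),\\
\psi&\text{on }(b,\bar\pi_{-i}(s))\text{ for each }i\ne j\text{ and }b\ne\bar\pi_i(s),\\
\psi^2&\text{on }(b,\chi_j(s,b))\text{ for each }b\ne\bar\pi_j(s),\\
\psi^3&\text{on every other profile.}
\end{array}
\]
For every $i$ and $b$, the law of $a_{-i}$ given $a_i=b$ tends to $\chi_i(s,b)$ as $\psi\to0$. For small $\psi$, (S2) and \eqref{eq:Qbar} then give $\|H^\nu\bar Q-\bar Q\|_\infty\le2\rho$, so $\|Q^\nu-\bar Q\|_\infty\le1/4$ by \eqref{eq:residual}.

By Lemma~\ref{lem:steer} and (S1), some finite sequence leads to the state $s^\circ$ and a table $Q'$ in which all entries of each player $i$ are at most $w_i'/(1-\delta)+Z+1$. The constant $Z$ does not depend on $\delta$, and $(1-\delta)U_i(s)\to\bar w_i>w_i'$. So for $\delta$ close to one, these entries are at most $U_i(s)-1$ for every admissible $s$.

\medskip\noindent\textbf{Part Two: Correcting the live entries.}
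By Part One, there is a fitting table $Q^*$ that agrees with $Q'$ on all entries that are not live. Run the guided process from $(Q',s^\circ)$ with a constant rate $\beta\in(0,1)$ such that $C_1\beta/(1-\delta)<1/6$.

Call a time \emph{clean} if it is a multiple of $p$ and the preceding $2\ell$ periods contain no deviation. At a clean time the state is $s^\circ$, and future play has the same law as at the start. Clean times occur infinitely often, and every finite admissible history has positive probability. So almost surely every live entry is updated infinitely often. The other entries always equal those of $Q^*$. By Lemma~\ref{lem:sa}(b), the table is almost surely within $1/6$ of $Q^*$ at all late clean times.

\medskip\noindent\textbf{Part Three: Settling.}
Join the sequence from Part One to a long initial segment of one such run, ending at a clean time. The learners play the combined sequence with positive probability. Its length $t_0$ can be taken so large that $\sum_{t\ge t_0}\beta_t^{k+1}\le\bar\beta$, where $\bar\beta$ comes from Lemma~\ref{lem:trap} with $\eta=1/2$. With conditional probability at least $1/2$, the greedy policy is then constant and the subsequent play is admissible. Such a run settles $\eps$-close to every $w$ within $\eps/2$ of $\bar w$.

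\medskip\noindent\textbf{Proof of (b).}
Take $\pi$ from Theorem~\ref{thm:strict}, and let $r>0$ be such that the prescribed action leads by at least $3r$ in every row of $Q^\pi$. Whenever $\|Q_t-Q^\pi\|_\infty\le r$, the greedy policy is $\pi$. By ($*$), period $t$ is then contracting for $Q^*=Q^\pi$, unit weights, $\theta=\delta$ and $\phi_t=C_1\beta_t$.

Let $\nu$ be a full-support perturbation of $\pi$ with $\|Q^\nu-Q^\pi\|_\infty\le r/4$, which exists by \eqref{eq:residual}. By Lemma~\ref{lem:steer}, there are arbitrarily large $t_0$ at which $\|Q_{t_0}-Q^\pi\|_\infty\le r/2$ with positive probability. For large $t_0$, Lemma~\ref{lem:sa}(a) and \eqref{eq:doob} with $\Sigma=C_1\beta_{t_0}$ show that the greedy policy then remains $\pi$ with conditional probability at least $1/2$. Lemma~\ref{lem:average} gives the payoff.\qed

\subsection{Proof of Theorem~\ref{thm:soft}}

We first record a bound. The softmax average of a vector $q\in\mathbb R^{A_i}$ equals $\tau\log\sum_be^{q_b/\tau}$ minus $\tau$ times the entropy of the softmax distribution. It is therefore at least $\max q-\tau\log|A_i|$. Summing this loss over time with discounting shows that any profile with $\pi=\sigma(Q^\pi)$ satisfies
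\begin{equation}\label{eq:logit}
0\le(1-\delta)\max Q_i^\pi(s,\cdot)-V_i(s,\pi)\le\tau\log|A_i| .
\end{equation}

As before, it suffices to treat finitely many interior points $w$ of $W^0$, each with accuracy $\eps/2$. Subtracting $w$ from $R$ and $w/(1-\delta)$ from the tables leaves play unchanged, so take $w=0$. Apply Proposition~\ref{prop:scheme} with $\bullet=0$. Fix $\delta>\delta_0$ with $(1-\delta)(Z+1)\le\eps/4$, and take
\[
\rho=\tau^{2D+3}.
\]
The required recall is $O(\log(1/\tau))$. Below, $\tau$ is small, and implied constants do not depend on $\tau$ or $\ell$.

Let $\cH(Q)=H^{\sigma(Q)}Q$. If $e$ is the entry of player $i$ updated in period $t$, then $\bar Y_{i,t}=\cH(Q_t)(e)$. We show that $\cH$ is a contraction on the box
\[
\mathcal B=\{Q:\|Q-\bar Q\|_\infty\le\tau^2\}
\]
in a suitable norm, where $\bar Q$ is given by \eqref{eq:Qbar}.

\medskip\noindent\textbf{Part One: The norm.}
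Let $h(s)\le D$ be the largest number of periods with a mixing player on a play from $s$ in the support of $\bar\pi$. For $a$ in the support of $\bar\pi(s)$, we have $h(sa)\le h(s)$, and $h(sa)\le h(s)-1$ if $I(s)\ne\emptyset$. For $e=(i,s,b)$, put
\[
\omega_e=\begin{cases}
\tau^{-2(h(s)-1)}&\text{if }i\in I(s),\\
\tau^{-2h(s)}&\text{if }i\notin I(s)\text{ and }b=\bar\pi_i(s),\\
\tau^{-2D}&\text{otherwise.}
\end{cases}
\]
The resulting norm satisfies $\|Q\|\le\|Q\|_\infty\le\tau^{-2D}\|Q\|$.

\medskip\noindent\textbf{Part Two: Contraction.}
Define $\cH^0$ like $\cH$, except that at each state the players who do not mix take their prescribed action with probability one. On $\mathcal B$, that action leads by at least $\kappa-\rho-2\tau^2\ge\kappa/2$. The softmax distribution of such a player is thus within $O(e^{-\kappa/(2\tau)})$ of the prescribed action. Its partial derivatives $\sigma_b(\mathbf 1\{b=b'\}-\sigma_{b'})/\tau$ are $O(\tau^{-1}e^{-\kappa/(2\tau)})$. For every player, the softmax is $(2/\tau)$-Lipschitz from the maximum norm to the $\ell^1$ norm. Finally, $R_i(a)+\delta\max Q_i(sa,\cdot)$ is $O(1)$ and $1$-Lipschitz on $\mathcal B$.

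It follows that $\cH-\cH^0$ has size and Lipschitz constant $O(\tau^{-1}e^{-\kappa/(2\tau)})$ on $\mathcal B$ in $\|\cdot\|_\infty$. Its Lipschitz constant in $\|\cdot\|$ is larger by a factor of at most $\tau^{-2D}$, so it is $O(\tau)$.

We turn to $\cH^0$. Take $Q,Q'\in\mathcal B$ and let $d=\|Q-Q'\|$. A player who does not mix has the maximum of each row at the prescribed action. Hence, for every player $i$ and state $s'$,
\[
|\max Q_i(s',\cdot)-\max Q_i'(s',\cdot)|\le\tau^{-2h(s')}d .
\]
Fix $e=(i,s,b)$, and let $a=(b,a_{-i})$ range over the profiles with $a_{-i}$ in the support of $\bar\pi_{-i}(s)$. Let $\Omega_e$ be the difference between the largest and smallest values of $R_i(a)+\delta\max Q_i'(sa,\cdot)$ over these profiles. Changing first the continuation values and then the probabilities of the mixing opponents gives
\begin{equation}\label{eq:lip}
|\cH^0(Q)(e)-\cH^0(Q')(e)|\le\delta d\max_a\tau^{-2h(sa)}+\mathbf 1\{I(s)\ne\emptyset\}\,\Omega_e\,\frac{2|N|}{\tau}\,\tau^{-2(h(s)-1)}d .
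\end{equation}
The first term is at most $\delta\omega_ed$ for each of the three kinds of entry, by the properties of $h$. For the second term there are two cases.
\begin{itemize}
\item If $i\in I(s)$, then (S3) gives $\Omega_e\le2\rho+2\tau^2=O(\tau^2)$, and $\tau^{-2(h(s)-1)}=\omega_e$.
\item If $i\notin I(s)$, then $\Omega_e=O(1)$, and $\tau^{-2(h(s)-1)}\le\tau^2\omega_e$.
\end{itemize}
In both cases, the second term in \eqref{eq:lip} is $O(\tau)\omega_ed$. So $\cH$ has Lipschitz constant at most $\delta+O(\tau)$ on $\mathcal B$ in $\|\cdot\|$. For small $\tau$, this is at most $\theta=(1+\delta)/2$.

\medskip\noindent\textbf{Part Three: The limit.}
For a mixing player, the softmax of $\bar Q_i(s,\cdot)$ is exactly $\bar\pi_i(s)$. Conditions (S2) and (S3) therefore give $\|\cH^0(\bar Q)-\bar Q\|_\infty\le\rho$, and so $\|\cH(\bar Q)-\bar Q\|\le2\rho$ for small $\tau$.

Let $r=\tau^{2D+2}/2$. The $\|\cdot\|$-ball of radius $2r$ about $\bar Q$ lies in $\mathcal B$. For small $\tau$ we have $2\rho\le(1-\theta)r$, so $\cH$ maps the closed ball of radius $r$ about $\bar Q$ into itself. It has a fixed point $Q^*$ there, and
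\begin{equation}\label{eq:contract}
\|\cH(Q)-Q^*\|\le\theta\|Q-Q^*\|\quad\text{whenever }\|Q-Q^*\|\le r .
\end{equation}
With $\pi^*=\sigma(Q^*)$, the fixed point equation says that $Q^*=Q^{\pi^*}$. By \eqref{eq:logit}, $\pi^*$ is a $(\tau\log|A|)$-subgame-perfect equilibrium. Moreover, $\|V(s,\pi^*)\|_\infty\le(1-\delta)(Z+1)+\tau\log|A|\le\eps/2$ for small $\tau$. With Lemma~\ref{lem:average}, this proves the first statement.

\medskip\noindent\textbf{Part Four: Convergence.}
By \eqref{eq:contract}, every period with $\|Q_t-Q^*\|\le r$ is contracting with $\phi_t=0$. The tables are bounded, so all action probabilities are bounded away from zero, and almost surely every entry is updated infinitely often. By Lemma~\ref{lem:sa}, $Q_t\to Q^*$ almost surely on the event
\[
\|Q_{t_0}-Q^*\|\le r/2\quad\text{and}\quad\xi_{t_0}\le(1-\theta)r/4 .
\]
Taking $t_0=0$ and $\mathcal U=\{Q:\|Q-Q^*\|<r/2\}$, the second statement follows from \eqref{eq:doob}.

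For the third, apply Lemma~\ref{lem:steer} with $\nu=\pi^*$, for which $Q^\nu=Q^*$. With positive probability, the table comes within $r/2$ of $Q^*$ at a time when every entry has been updated at least $n$ times. For large $n$, \eqref{eq:doob} shows that the second condition then holds with conditional probability at least $1/2$.\qed

\subsection{Proofs of Theorems~\ref{thm:converse} and~\ref{thm:softconverse}}

Fix a run that settles on $\pi$, with $\xi_t\to0$, on which Lemma~\ref{lem:average} applies. By that lemma, it suffices to bound $V_i(s,\pi)$ from below at the states visited infinitely often.

Let $\mathcal E$ be the set of entries updated infinitely often. By contraction, there is a unique table $Q^\infty$ that takes the final values of the run outside $\mathcal E$ and satisfies $Q^\infty=H^\pi Q^\infty$ on $\mathcal E$. For an updated entry $e$, we have $\bar Y_{i,t}=(H^{\pi_t}Q_t)(e)$. Since $\pi_t\to\pi$, all late periods are contracting for $Q^\infty$, with unit weights, $\theta=\delta$ and $\phi_t\to0$. Lemma~\ref{lem:sa}(b) gives $Q_t\to Q^\infty$. Under uniform exploration, $\pi$ is therefore pure and $\pi_i(s)$ maximises $Q_i^\infty(s,\cdot)$. Under softmax exploration, $\pi=\sigma(Q^\infty)$.

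\begin{proof}[Proof of Theorem~\ref{thm:converse}]
(a) Let $b$ be a pure maxmin action of player $i$. By induction in \eqref{eq:update}, $Q_{i,t}(s,b)\ge v_i^-/(1-\delta)$ for all $s$ and $t$. By the conditional Borel--Cantelli lemma, we may assume that $\pi(s)$ is played infinitely often at every state $s$ that is visited infinitely often. The successor $s'=s\pi(s)$ is then also visited infinitely often, and
\[
\max Q_i^\infty(s,\cdot)=R_i(\pi(s))+\delta\max Q_i^\infty(s',\cdot).
\]
Iterating gives $V_i(s,\pi)=(1-\delta)\max Q_i^\infty(s,\cdot)\ge v_i^-$.

(b) Given $\cF_t$, any fixed word of $\ell+1$ profiles is played next with probability at least $(\beta_{t+\ell}^{|N|}/|A|)^{\ell+1}$. The schedule is slow and nonincreasing, so the sum of these bounds over consecutive disjoint blocks diverges. By the conditional Borel--Cantelli lemma, almost surely every entry lies in $\mathcal E$. Hence $Q^\infty=Q^\pi$, and $\pi$ is a pure subgame-perfect equilibrium. Against pure policies, player $i$ can earn at least $v_i^+$ in every period, so $V_i(s,\pi)\ge v_i^+$.
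\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:softconverse}]
Almost surely every entry lies in $\mathcal E$, so $\pi=\sigma(Q^\pi)$. The opponents of $i$ randomise independently given the state. Player $i$ can therefore earn at least $v_i^0$ in expectation in every period, which means that $(1-\delta)\max Q_i^\pi(s,\cdot)\ge v_i^0$. By \eqref{eq:logit}, $V_i(s,\pi)\ge v_i^0-\tau\log|A_i|$.
\end{proof}

\end{document}
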